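# On the incompatibility of sparsity and stability for spikes and sines

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal $\mathbf S$ has many representations $\mathbf S=\mathbf D\alpha$ in an over-complete dictionary. Minimizing $\|\alpha\|_2$ gives a stable one, and minimizing $\|\alpha\|_1$, as the basis pursuit (BP) does, gives a sparse one. For localized frames and for Gaussian dictionaries, every signal has a single representation with both properties, up to constants.

We prove that this is impossible for spikes and sines, whatever algorithm is used. On every finite abelian group of large order $N$ there is a signal with the following property. Any coefficient vector within a factor $N^c$ of both optima synthesizes a waveform almost orthogonal to that signal. The same holds for $\ell^p$ and $\ell^q$ whenever $1\le p<2$ and $p<q$, and for $\ell^0$ against $\ell^2$. For exact representations, no two distinct exponents in $[1,\infty]$ are compatible. As a consequence, the sparsity norms of this dictionary do not form an interpolation scale.

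*Keywords:* Basis pursuit; Sparse representation; Stability; Union of ortho-bases; Interpolation

## 1. Introduction

### 1.1. General – choosing among representations

Let $\mathbf D$ be a full-rank $N\times L$ dictionary with unit-norm atoms. A forward transform is commonly defined through

$$(P_p)\qquad V_p(\mathbf S)=\min_\alpha\|\alpha\|_p\quad\text{subject to }\mathbf S=\mathbf D\alpha .$$

The choice $p=2$ is the method of frames, and $p=1$ is the BP [1]. We ask whether one has to choose. Does every signal have one representation that is nearly optimal for both?

We study this for the basic example of an incoherent dictionary. Let $G$ be an abelian group of order $N$, and let $\mathbf F$ have as its columns the normalized characters $\chi/\sqrt N$. The *spikes and sines* dictionary is $\mathbf D=[\mathbf I,\mathbf F]$. The group $\mathbb Z_N$ gives the DFT, and $\mathbb Z_2^j$ gives the real Walsh–Hadamard basis.

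We write $\hat f=\mathbf F^*f$, so that $\mathbf D^*f=(f,\hat f)$. Representations of $\mathbf S$ are the pairs $\alpha=(u,\hat v)$ with $u+v=\mathbf S$, and $V_2(\mathbf S)=\|\mathbf S\|_2/\sqrt2$. The exponent conjugate to $s$ is denoted by $s'$.

### 1.2. Known results on stability

Let $M$ be the largest modulus of an inner product between distinct atoms. For spikes and sines, $M=1/\sqrt N$.

**Theorem 1** (see Donoho and Elad [2]). *Let $\mathbf S=\mathbf D\alpha_0+\mathbf Z$, with $\|\mathbf Z\|_\infty\le\varepsilon$ and $k=\|\alpha_0\|_0<(1+M)/2M$. If $\delta\ge\varepsilon$, then a minimizer $\hat\alpha$ of $\|\alpha\|_1$ subject to $\|\mathbf S-\mathbf D\alpha\|_\infty\le\delta$ satisfies*

$$\|\hat\alpha-\alpha_0\|_1\le\frac{2\sqrt N(\varepsilon+\delta)k}{1+M-2Mk}.$$

This covers signals close to very sparse ones. For two other kinds of dictionaries, there are results covering all signals. In a localized frame, the canonical coefficients are nearly optimal in every $\ell^p$ at once [3]. In a Gaussian dictionary with $L\ge2N$, with high probability the BP solution obeys $\|\hat\alpha\|_2\le C\|\mathbf S\|_2$ for every $\mathbf S$ [4].

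### 1.3. Unmodelled noise and stable transforms

Theorem 1 needs the tolerance $\delta$ to cover the noise, and [2] leaves the opposite case open. In that case the transform must represent part of the noise, which is an arbitrary signal. A minimal requirement for stability is then that $\|\alpha\|_2$ be comparable to $\|\mathbf S\|_2$ for every input.

If the BP violates this requirement, there are natural remedies. One can add a quadratic penalty, stop a solver early, use a greedy or non-convex method, or accept an approximate fit. Each gives up a little sparsity or accuracy to keep the coefficients small. We show that, in the worst case, the coefficient vector these remedies seek does not exist.

### 1.4. Structure of the paper

Section 2 states and proves the main result. Section 3 treats sparsity against energy in more detail. Section 4 relates the results to earlier work, and Section 5 concludes. An elementary lemma is proved in Appendix A.

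## 2. New incompatibility result

**Theorem 2.** *Let $1\le p<2$ and $p<q\le\infty$. There are $c>0$ and $N_0$, depending only on $p$ and $q$, with the following property. On every abelian group of order $N\ge N_0$ there is a real signal $\mathbf S\ne0$ such that every $\alpha$ with*

$$\|\alpha\|_p\le N^cV_p(\mathbf S)\quad\text{and}\quad\|\alpha\|_q\le N^cV_q(\mathbf S)\tag{1}$$

*satisfies*

$$|\langle\mathbf D\alpha,\mathbf S\rangle|\le N^{-c}\|\mathbf S\|_2^2 .\tag{2}$$

*In particular, $\|\mathbf S-\mathbf D\alpha\|_2\ge(1-N^{-c})\|\mathbf S\|_2$.*

We comment on the statement before proving it. Take $p=1$ and $q=2$. Either budget in (1) alone permits an exact representation, with a factor $N^c$ to spare. Under both budgets, nothing approximates $\mathbf S$ appreciably better than zero does.

No algorithm appears in the statement, so it applies to all the remedies of Section 1.3. It also survives any reweighting of the atoms by polylogarithmic factors. No divisibility of $N$ is needed, and prime lengths are included.

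To read the result in terms of noise, let the clean signal be zero and let $\mathbf S$ be noise of Euclidean norm $\varepsilon$. Suppose a method fits the data to within $0.99\varepsilon$. For large $N$, either its output has $\ell^1$ norm above $N^c$ times that of an exact fit, or its coefficient error exceeds $N^c\varepsilon/\sqrt2$.

The idea of the proof is as follows. Hölder's inequality always gives $V_s(\mathbf S)\ge\|\mathbf S\|_2^2/\|\mathbf D^*\mathbf S\|_{s'}$. We build a signal that nearly attains this bound at several exponents. The bound is log-*concave* in $1/s$, whereas the norms of any single vector $\alpha$ are log-*convex*.

The signal is built digit by digit, using the following lemma.

**Lemma 3.** *There is an absolute constant $C_0$ such that the following holds for every large integer $m$ and every $G$ with $N\ge m$. There are sets $T_i\subset Y_i\subset G$, $1\le i\le l$, such that, with*

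$$B=C_0\log m,\qquad m_i=|Y_i|,\qquad a_i=|T_i|/m_i,\qquad\sigma_i=1_{T_i}-a_i1_{Y_i},$$

*we have:*

*(a) $m\le m_i\le m^2$, the sums $y_1+\dots+y_l$ with $y_i\in Y_i$ are distinct, and $\prod_i m_i\ge N/(2^lm)$;*

*(b) $\frac14\le a_i\le\frac13$, and $\big|\sum_y\sigma_i(y)\chi(y)\big|\le B\sqrt{m_i}$ for every character $\chi$;*

*(c) for every $J\subset\{1,\dots,l\}$,*

$$\frac1N\sum_\chi\prod_{i\in J}\Big|\sum_{y\in Y_i}\chi(y)\Big|\le B^{|J|}.$$

If $h_i$ is supported on $Y_i$, then by (a) the convolution $h_1*\dots*h_n$ takes the value $\prod_i h_i(y_i)$ at $\sum_i y_i$. Its $\ell^s$ norms are therefore the products of those of its factors, as are its character sums. Our signal is

$$\mathbf S=\sigma_1*\dots*\sigma_n,\qquad\text{and we put}\quad E_s=\frac{\|\mathbf S\|_2^2}{\|\mathbf S\|_{s'}} .\tag{3}$$

**Proposition 4.** *Fix $\rho>0$ and a finite set $\mathcal P\subset[1,\infty]$. There is $b>0$ such that, for all large $N$, a signal (3) exists with $n\ge b\log N$ and*

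$$V_s(\mathbf S)\le e^{\rho n}E_s\qquad(s\in\mathcal P).\tag{4}$$

*Moreover, for $s\in\mathcal P$:*

*(i) if $s>2$, then $\|\hat{\mathbf S}\|_s\le E_s\le\|\mathbf S\|_s$;*

*(ii) if $s<2$, then $\mathbf S=u+v$ with $u,v$ real, $\|u\|_s\le\frac12e^{\rho n}E_s$ and $\|\hat v\|_s\le8^{-n}E_s$. For $s=1$ we also have $\|u\|_0\le e^{\rho n}E_1$.*

**Proof.** Since $V_2(\mathbf S)\le\|\mathbf S\|_2=E_2$, inequality (4) follows from (i) and (ii).

*Parameters.* Choose $\tau\in(0,1)$ and then $\kappa\in(0,\frac12)$ so that

$$8\tau\le\rho/3,\qquad\kappa\log(1/\tau)\le\rho/3 .$$

Take $m$ large in terms of $\kappa$ and $\mathcal P$, and then take $N$ large. Apply Lemma 3 and use only the first $n=l-\lceil\kappa l/10\rceil$ digits. Since $N\le m(2m^2)^l$, we have $n\ge0.9\,l\ge b\log N$ for a fixed $b>0$.

Put $N_1=\prod_{i\le n}m_i$ and $R=N/N_1$. By (a), $m^{\kappa l/10}\le R\le2^lm^{\kappa l/5+3}$. Once $m^{\kappa/5}\ge2$ and $\kappa l\ge60$, this gives

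$$m^{\kappa n/10}\le R\le m^{\kappa n/2}.\tag{5}$$

Fix $s\in\mathcal P$ and let $e_i=\|\sigma_i\|_2^2/\|\sigma_i\|_{s'}$. We have $|\sigma_i|\le1$ and $\|\sigma_i\|_2^2=m_ia_i(1-a_i)\ge3m_i/16$. Together with Hölder's inequality, this gives

$$\tfrac18m_i^{1/s}\le e_i\le\|\sigma_i\|_s\le m_i^{1/s},\qquad 8^{-n}N_1^{1/s}\le E_s=\prod_ie_i\le\|\mathbf S\|_s .\tag{6}$$

*The case $s>2$.* By (b) and (5),

$$\|\hat{\mathbf S}\|_\infty\le B^nR^{-1/2}\le(Bm^{-\kappa/20})^n .$$

Also $\|\hat{\mathbf S}\|_2\le N_1^{1/2}$. Since $B$ grows only logarithmically in $m$, for large $m$ we get

$$\|\hat{\mathbf S}\|_s\le N_1^{1/s}(Bm^{-\kappa/20})^{n(1-2/s)}\le8^{-n}N_1^{1/s}.$$

With (6), this proves (i).

*The case $s<2$: the spikes.* Equality in Hölder's inequality against $\sigma_i$ is attained by a real function on $Y_i$ that is constant on $T_i$ and on $Y_i\setminus T_i$. Scale this function $h_i$ so that $\langle h_i,\sigma_i\rangle=\|\sigma_i\|_2^2$. Since $\sigma_i\perp1_{Y_i}$,

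$$h_i=\sigma_i+t_i1_{Y_i},\qquad\|h_i\|_s=e_i .$$

Here $t_i$ is the mean of $h_i$ on $Y_i$, so $|t_i|\le1$ by (6). Consider the signal-valued polynomial

$$\Phi(z)=(\sigma_1+zt_11_{Y_1})*\dots*(\sigma_n+zt_n1_{Y_n})=\sum_{j=0}^nz^j\Phi_j .$$

It satisfies $\Phi(0)=\mathbf S$ and $\|\Phi(1)\|_s=E_s$. For complex $z$ with $|z-1|\le\tau$, the $i$th factor has $\ell^s$ norm at most $e_i+\tau m_i^{1/s}\le(1+8\tau)e_i$. Hence

$$\|\Phi(z)\|_s\le e^{8\tau n}E_s\qquad(|z-1|\le\tau).$$

We extrapolate from this disc to $z=0$. Let $d=\lfloor\kappa n\rfloor$ and

$$u=\sum_{k=0}^d\frac{(-1)^k}{k!}\Phi^{(k)}(1).$$

Cauchy's estimates give, for large $n$,

$$\|u\|_s\le(d+1)\tau^{-d}e^{8\tau n}E_s\le(n+1)e^{2\rho n/3}E_s\le\tfrac12e^{\rho n}E_s .$$

*The case $s<2$: the sines.* We have $u=\sum_jc_j\Phi_j$, where $c_j=\sum_{k\le d}(-1)^k\binom jk$. Thus $c_0=1$, $c_j=0$ for $1\le j\le d$, and $|c_j|\le2^n$. The extrapolation error is therefore

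$$v=\mathbf S-u=-\sum_{j>\kappa n}c_j\Phi_j .$$

It is a combination, with coefficients of modulus at most $2^n$, of at most $2^n$ signals $\Psi_J$ with $|J|>\kappa n$. Here $\Psi_J$ is the convolution of the $1_{Y_i}$ for $i\in J$ and the $\sigma_i$ for $i\in\{1,\dots,n\}\setminus J$.

These signals have small spectra. By (b), (c) and (5),

$$\|\hat\Psi_J\|_1\le N^{1/2}B^n\prod_{i\le n,\ i\notin J}m_i^{1/2}\le N_1R^{1/2}B^nm^{-\kappa n/2}\le N_1(Bm^{-\kappa/4})^n .$$

Also $\|\hat\Psi_J\|_2\le N_1^{1/2}$. For large $m$ it follows that

$$\|\hat v\|_s\le4^nN_1^{1/s}(Bm^{-\kappa/4})^{n(2/s-1)}\le64^{-n}N_1^{1/s}\le8^{-n}E_s .$$

*The support when $s=1$.* Now $h_i=1_{T_i}$ and $E_1=\prod_i|T_i|$. At a point with $j$ digits outside their sets $T_i$, the polynomial $\Phi(z)$ is divisible by $(z-1)^j$. So $u$ vanishes at that point if $j>d$. Weighting each point by $\tau^{j-d}$, we obtain

$$\|u\|_0\le\tau^{-d}\prod_i(|T_i|+\tau m_i)\le\tau^{-d}(1+4\tau)^nE_1\le e^{\rho n}E_1 .\qquad\square$$

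**Proof of Theorem 2.** Fix $r$ with $p<r<\min(q,2)$, and define $\theta\in(0,1)$ by $1/r=(1-\theta)/p+\theta/q$. The conjugate exponents obey the same relation.

The function $|\sigma_i|$ takes the two distinct non-zero values $a_i$ and $1-a_i$. Hence the inequality

$$\|\sigma_i\|_{r'}\le\|\sigma_i\|_{p'}^{1-\theta}\|\sigma_i\|_{q'}^\theta$$

is strict. The ratio of its two sides depends only on $a_i$, and is continuous on $[\frac14,\frac13]$. It is thus at most $e^{-\gamma}$, where $\gamma=\gamma(p,q,r)>0$ does not depend on $m$. Multiplying over the digits,

$$E_r\ge e^{\gamma n}E_p^{1-\theta}E_q^\theta .\tag{7}$$

Apply Proposition 4 with $\rho=\gamma/2$ and $\mathcal P=\{p,q,r'\}$. As $r'>2$, part (i) gives

$$\|\mathbf D^*\mathbf S\|_{r'}\le2\|\mathbf S\|_{r'}=2\|\mathbf S\|_2^2/E_r .$$

Therefore, for every $\alpha$,

$$\frac{|\langle\mathbf D\alpha,\mathbf S\rangle|}{\|\mathbf S\|_2^2}\le\frac{2\|\alpha\|_r}{E_r}\le2e^{-\gamma n}\Big(\frac{\|\alpha\|_p}{E_p}\Big)^{1-\theta}\Big(\frac{\|\alpha\|_q}{E_q}\Big)^\theta .\tag{8}$$

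Under (1) and (4), the right-hand side is at most $2N^ce^{-\gamma n/2}\le2N^{c-\gamma b/2}$. With $c=\gamma b/5$ and $N$ large, this proves (2). The last claim follows by pairing $\mathbf S-\mathbf D\alpha$ with $\mathbf S$. $\square$

For exact representations, the restriction $p<2$ can be dropped. Let $\Gamma(p,q)$ be the least number such that every $\mathbf S$ has an exact representation with $\|\alpha\|_p\le\Gamma V_p(\mathbf S)$ and $\|\alpha\|_q\le\Gamma V_q(\mathbf S)$.

**Corollary 5.** *For all $1\le p<q\le\infty$ there is $c>0$ such that $\Gamma(p,q)\ge N^c$ on every abelian group of large order $N$.*

**Proof.** Theorem 2 covers $p<2$. If $p\ge2$ then $q'<2$, so it suffices to show that $\Gamma(q',p')\le1+\Gamma$, where $\Gamma=\Gamma(p,q)$.

The range of $\mathbf D^*$ is the null space of $\tilde{\mathbf D}=[\mathbf I,-\mathbf F]$, a dictionary with the same constant $\Gamma$. Suppose $\mathbf D^*y=\beta_1+\beta_2$. The signal $\tilde{\mathbf D}\beta_1=-\tilde{\mathbf D}\beta_2$ has a representation $\beta$ in $\tilde{\mathbf D}$ with $\|\beta\|_p\le\Gamma\|\beta_1\|_p$ and $\|\beta\|_q\le\Gamma\|\beta_2\|_q$. Then $\beta_1-\beta=\mathbf D^*y_1$ and $\beta_2+\beta=\mathbf D^*y_2$, with $y_1+y_2=y$. Thus, for any $\mathbf S\neq0$,

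$$|\langle y,\mathbf S\rangle|\le(1+\Gamma)\big(V_{p'}(\mathbf S)\|\beta_1\|_p+V_{q'}(\mathbf S)\|\beta_2\|_q\big).$$

The infimum of the last bracket over all splittings defines a norm on coefficient vectors. Extend the functional $\mathbf D^*y\mapsto\langle y,\mathbf S\rangle$ by the Hahn–Banach theorem. The extension is a vector $\alpha$ with $\mathbf D\alpha=\mathbf S$ that is within a factor $1+\Gamma$ of both $V_{p'}(\mathbf S)$ and $V_{q'}(\mathbf S)$. $\square$

In an orthonormal basis, $V_r\le V_p^{1-\theta}V_q^\theta$. This also fails for spikes and sines, and on the real line as well. For a function on $\mathbb R$, let

$$\|f\|_{(s)}=\inf\{\|g\|_{L^s}+\|\hat h\|_{L^s}:f=g+h\}.$$

**Corollary 6.** *Let $1\le p<r<q\le2$ and $1/r=(1-\theta)/p+\theta/q$. There is $c>0$ such that, on every abelian group of large order, some $\mathbf S\ne0$ satisfies*

$$V_r(\mathbf S)\ge N^cV_p(\mathbf S)^{1-\theta}V_q(\mathbf S)^\theta .$$

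*On $\mathbb R$, no inequality $\|f\|_{(r)}\le C\|f\|_{(p)}^{1-\theta}\|f\|_{(q)}^\theta$ holds for all Schwartz functions.*

**Proof.** The first inequality in (8) gives $V_r(\mathbf S)\ge E_r/2$. The first claim now follows from (7) and (4).

For the second, take $G=\mathbb Z_N$ and a smooth $\psi\ne0$ supported in $(0,1)$. Put

$$\mathcal Ax(t)=\sum_{j=0}^{N-1}x(j)\psi(\sqrt Nt-j).$$

Its Fourier transform is $N^{-1/2}(P\hat\psi)(\xi/\sqrt N)$, where $P(\omega)=\sum_jx(j)e^{-2\pi ij\omega}$. Recovering $P$ from its samples $\sqrt N\hat x$ by the Dirichlet kernel costs a factor $O(\log N)$ in every normalized $L^s$ norm. Hence, for $1\le s\le\infty$,

$$\|\mathcal Ax\|_{L^s}\le CN^{-1/(2s)}\|x\|_s,\qquad\|\widehat{\mathcal Ax}\|_{L^s}\le C(\log N)N^{-1/(2s)}\|\hat x\|_s .$$

For $f=\mathcal A\mathbf S$ this gives $\|f\|_{(s)}\le C(\log N)N^{-1/(2s)}V_s(\mathbf S)$ for $s=p,q$. Pairing any decomposition $f=g+h$ with $f$ gives $\|f\|_{(r)}\ge N^{-1/(2r)}E_r/(C\log N)$. The powers of $N$ cancel in the proposed inequality, and the factor $e^{\gamma n/2}$ outgrows the logarithms. $\square$

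## 3. Special case of interest: sparsity against energy

### 3.1. Non-convex measures of sparsity

The BP is a surrogate for $(P_0)$, so one may suspect that the conflict comes from the convex relaxation. It does not. For $0\le p\le1$, let $\phi_p(\alpha)=\sum_j|\alpha_j|^p$, with $\phi_0(\alpha)=\|\alpha\|_0$.

**Theorem 7.** *There is an absolute $c>0$ such that, on every abelian group of large order, a single real signal $\mathbf S\neq0$ has the following property for all $0\le p\le1$. If*

$$\phi_p(\alpha)\le N^c\inf_{\mathbf D\beta=\mathbf S}\phi_p(\beta)\quad\text{and}\quad\|\alpha\|_2\le N^c\|\mathbf S\|_2,$$

*then (2) holds.*

**Proof.** Let $\mathbf S_0$ be the signal constructed for the pair $(1,2)$, and write $\mathbf S_0=u+v$ as in Proposition 4 with $s=1$. Note that $(2/3)^nE_1\le\|\mathbf S_0\|_2^2\le E_1$.

Let $v'$ consist of the frequencies of $v$ at which $|\hat v|\le8^{-n}$. It is real, and $\|v'\|_2^2\le64^{-n}E_1$. Hence $\|v'\|_2\le6^{-n}\|\mathbf S_0\|_2$.

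Put $\mathbf S=\mathbf S_0-v'$. At most $E_1$ frequencies of $v$ remain, so the representation $\beta=(u,\hat v-\hat v')$ has

$$\phi_p(\beta)\le\|\beta\|_0+\|\beta\|_1\le3e^{\rho n}E_1 .$$

Let $\alpha$ obey the hypotheses. Since $t\le t^p+t^2$ for $t\ge0$, we get $\|\alpha\|_1\le7N^{2c}e^{\rho n}E_1$. Also $\|\alpha\|_2\le2N^cE_2$. Applying (8) to $\mathbf S_0$, and Cauchy–Schwarz to $v'$, gives

$$|\langle\mathbf D\alpha,\mathbf S\rangle|\le\big(14N^{2c}e^{-\gamma n/2}+3N^c6^{-n}\big)\|\mathbf S_0\|_2^2 .$$

As $n\ge b\log N$ and $\|\mathbf S_0\|_2\le2\|\mathbf S\|_2$, a small enough $c$ yields (2). $\square$

For $p=0$, the signal is an exact sum of $k$ atoms. Yet no combination of $N^ck$ atoms with $\|\alpha\|_2\le N^c\|\mathbf S\|_2$ captures a fixed fraction of it.

### 3.2. An explicit signal for the Walsh basis

The exponent produced by the general proof is very small. For exact representations in the Walsh basis, we can give an explicit signal and a numerical exponent for the growth of the $\ell^2$ norm.

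Let $G=(\mathbb Z_2^{12})^n$, and let

$$T=\{x\in\mathbb Z_2^{12}:x_1x_2+x_3x_4+\dots+x_{11}x_{12}=1\}.$$

A frequency of $G$ consists of $n$ blocks of 12 bits. Let $\mathbf S$ be the projection of $1_{T^n}$ onto the frequencies with at most $n/16$ zero blocks.

**Theorem 8.** *There is $c>0$ such that, for large $n$, every exact representation of this signal with $\|\alpha\|_1\le N^cV_1(\mathbf S)$ has $\|\alpha\|_2\ge N^{1/38}\|\mathbf S\|_2$.*

**Proof.** The quadratic form defining $T$ is bent. Thus $|T|=2016$, $\hat1_T(0)=63/2$, and $|\hat1_T|=1/2$ elsewhere. Let $k=2016^n$ and $v=1_{T^n}-\mathbf S$.

Weight a frequency with $j$ zero blocks by $4^{j-n/16}$ in the first estimate below, and by $16^{n/16-j}$ in the second. This gives

$$\|\hat v\|_1\le k\Big(4^{-1/16}\cdot\frac{69}{64}\Big)^n\le k,\qquad\|\mathbf S\|_2^2\le k\Big(16^{1/16}\Big(\frac{65}{128}+\frac{63}{2048}\Big)\Big)^n\le0.641^nk .$$

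In particular, $V_1(\mathbf S)\le2k$.

Let $w$ equal $1$ on $T$ and $-63/65$ off $T$, and put $W=w^{\otimes n}$. We have $\hat w(0)=0$ and $|\hat w|=64/65$ elsewhere. Hence $\langle v,W\rangle=0$ and $\langle\mathbf S,W\rangle=k$.

Put $t=(63/65)^{\lambda n}$, with $0<\lambda<0.4$. Then $\|\hat W\|_\infty\le t$, and $|W|>t$ only at points with fewer than $\lambda n$ blocks outside $T$. For any $0<\tau<1$, there are at most $\tau^{-\lambda n}(2016+2080\tau)^n$ such points. Choosing $\tau$ and then $\lambda$ small makes this at most $1.002^nk$. Since $|W|\le1$,

$$k=|\langle\alpha,\mathbf D^*W\rangle|\le t\|\alpha\|_1+1.002^{n/2}\sqrt k\,\|\alpha\|_2 .$$

Take $c$ with $N^c\le1/(4t)$ for large $n$. The first term is then at most $k/2$, so

$$\|\alpha\|_2\ge\tfrac12(1.002\cdot0.641)^{-n/2}\|\mathbf S\|_2\ge\tfrac12(1.247)^n\|\mathbf S\|_2 .$$

Finally, $N^{1/38}=2^{12n/38}<1.245^n$. $\square$

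### 3.3. General pairs of ortho-bases

The next result limits how severe the conflict can be. It also shows that this limit cannot be improved, beyond constants, using only the assumption $M=O(1/\sqrt N)$.

**Theorem 9.** *(a) Let $\mathbf D$ contain an orthonormal basis, and let $\Lambda\ge1$. Every $\mathbf S$ has an exact representation with*

$$\|\alpha\|_1\le\Lambda V_1(\mathbf S),\qquad\|\alpha\|_2\le(1+MN/\Lambda^2)^{1/2}\|\mathbf S\|_2 .$$

*(b) Let $N=4^j$ and $1\le\Lambda\le N^{1/4}/4$. There are a pair of real ortho-bases with $M\le5/\sqrt N$, and a signal $\mathbf S\ne0$, for which every exact representation with $\|\alpha\|_1\le\Lambda V_1(\mathbf S)$ has $\|\alpha\|_2\ge N^{1/4}\|\mathbf S\|_2/(8\Lambda)$.*

**Proof.** (a) If $\Lambda V_1(\mathbf S)\ge\sqrt N\|\mathbf S\|_2$, expand $\mathbf S$ in the orthonormal basis. Otherwise take the BP solution and use $\|\alpha\|_2^2\le\|\mathbf D\alpha\|_2^2+M\|\alpha\|_1^2$.

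(b) Let $\mathbf H$ be the orthogonal Walsh matrix on $\mathbb Z_2^j\times\mathbb Z_2^j$. Consider the orthonormal vectors

$$u=N^{-1/4}1_{\{y=0\}},\qquad w=N^{-1/2}(-1)^{x\cdot y+x_1}.$$

Both $u$ and $\mathbf Hu$ have $\sqrt N$ non-zero entries, of size $N^{-1/4}$. All entries of $w$ and $\mathbf Hw$ have size $N^{-1/2}$.

Let $\mathbf R$ rotate $u$ towards $w$ by the angle $\eta\in(0,\pi/2]$ with $\sin\eta=4\Lambda N^{-1/4}$, and fix the orthogonal complement of their span. Take $\mathbf D=[\mathbf I,\mathbf{HR}]$. The entries of $\mathbf H(\mathbf R-\mathbf I)$ are at most $N^{-1/2}+N^{-1}+2N^{-3/4}$ in modulus, so $M\le5/\sqrt N$.

The signal $\mathbf S=\mathbf{HR}u-(\cos\eta)\mathbf Hu=(\sin\eta)\mathbf Hw$ has $V_1(\mathbf S)\le2N^{1/4}$. Pair any representation with $\mathbf Hw$, and use $\mathbf R^{\mathrm T}w=(\cos\eta)w+(\sin\eta)u$. This gives

$$\sin\eta\le N^{-1/2}\|\alpha\|_1+(\sin\eta)\|\alpha\|_2 .$$

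If $\|\alpha\|_1\le2\Lambda N^{1/4}$, it follows that $\|\alpha\|_2\ge\frac12$. Since $\|\mathbf S\|_2=\sin\eta$, this is the claim. $\square$

For spikes and sines we conclude that $N^c\le\Gamma(1,2)\le2N^{1/8}$.

## 4. Relation to existing work

Stability theorems based on coherence [2,5,6] assume a sparse signal and a noise level accounted for in the program. The quotient property removes the second assumption [4]. Brugiapaglia and Adcock [7] use a simultaneous $(\ell^2,\ell^1)$-quotient, which is the closest notion in that literature to the one studied here. Barzilai and Shamir [8] show that exact $\ell^1$ interpolation can have logarithmically diverging risk, for a random design with exponentially many columns. The present results differ from these in three respects:

1. The quotients in [7] compare both norms of $\alpha$ with $\|\mathbf S\|_2$. We compare each norm with its own optimum for the given signal, as is needed for a transform to preserve sparsity.
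2. Our obstruction applies to all coefficient vectors, including inexact ones and those that are suboptimal by a polynomial factor.
3. Our dictionary is prescribed. As Theorem 9(b) shows, examples are much easier to find when the dictionary may be designed for the purpose.

In approximation theory, rates for greedy algorithms are expressed through interpolation between $V_1$ and the Euclidean norm [9]. Gribonval and Nielsen [10] identified such interpolation classes with classes of compressible representations for frames satisfying a Bernstein inequality. These include typical Gaussian dictionaries of fixed redundancy. Corollary 6 shows that this identification fails by a polynomial factor for spikes and sines, at every $1<r<2$.

In interpolation theory, boundedness of $\Gamma(p,q)$ means that the null space of $\mathbf D$ is *K-closed* in $(\ell^p,\ell^q)$. The duality argument in Corollary 5 is Pisier's [11]. Positive results of this type are known for Hardy spaces and singular integrals [11–13]. Corollary 5 says that the graph of the finite Fourier transform is not uniformly K-closed for any pair of exponents. We know of no earlier proof of this.

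The proof borrows several ideas. Amplifying a fixed gap by products is the tensor power trick. Using inner functions with flat spectra to turn polynomial degree into spectral norm is related to composition methods in communication complexity [14,15]. Cancelling low-order terms by extrapolation is classical.

## 5. Conclusions

For spikes and sines, no transform is both nearly as sparse as the BP and nearly as stable as the method of frames on all signals. This holds on every large finite abelian group. It persists under polynomial slack, approximate fitting and non-convex measures of sparsity.

The results are worst-case and asymptotic, and the lengths required by the general proof are very large. We have not determined the best exponent: the growth of $\Gamma(1,2)$ lies between a small power of $N$ and $N^{1/8}$.

## Appendix A. Proof of Lemma 3

*Part (a).* Write $G$ as a direct sum of cyclic groups. In a factor $\mathbb Z_D$ with $D\ge m$, let $t\ge0$ be the largest integer with $m^{t+1}\le D$. Take the progressions

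$$m^j\{0,\dots,m-1\}\quad(0\le j<t),\qquad m^t\{0,\dots,\lfloor D/m^t\rfloor-1\}.$$

Their lengths lie in $[m,m^2]$. Their sums are distinct and cover at least half of $\mathbb Z_D$.

Combine the factors of order less than $m$ greedily into subgroups of order in $[m,m^2]$. This leaves a remainder of order less than $m$. The progressions and subgroups so obtained are the sets $Y_i$, and they satisfy (a).

*Part (b).* Put each point of $Y_i$ in $T_i$ independently with probability $0.3$. By Hoeffding's inequality and a union bound, some choice satisfies

$$\Big|\sum_{y\in Y_i}(1_{T_i}(y)-0.3)\chi(y)\Big|\le C\sqrt{m_i\log m_i}\qquad\text{for all }\chi .$$

Indeed, for a subgroup there are only $m_i$ sums to control. For a progression, the sum is a trigonometric polynomial with derivative $O(m_i^2)$, so a grid of $m_i^2$ frequencies suffices.

The case $\chi=1$ gives $|a_i-0.3|\,m_i\le C\sqrt{m_i\log m_i}$. Thus $a_i\in[\frac14,\frac13]$ for large $m$, and replacing $0.3$ by $a_i$ at most doubles the bound.

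*Part (c).* For non-empty $X\subset G$, let $K_X(\chi)=|X|^{-1}\big|\sum_{y\in X}\chi(y)\big|^2$. If $X_i\subset Y_i$, the sums in $\sum_{i\in J}X_i$ are distinct, so Parseval's identity gives

$$\frac1N\sum_\chi\prod_{i\in J}K_{X_i}(\chi)=1 .\tag{9}$$

If $Y_i$ is a subgroup, then $\big|\sum_{y\in Y_i}\chi(y)\big|=K_{Y_i}(\chi)$.

If $Y_i$ is a progression with step $g$, write $\chi(g)=e^{2\pi i\omega}$ with $|\omega|\le\frac12$. The character sum has modulus at most $U=\min(m_i,1/(2|\omega|))$. Let $X$ be the initial segment of $Y_i$ whose length is the power of two in $(U/2,U]$. Then $K_X(\chi)\ge4|X|/\pi^2\ge U/5$.

The character sum is therefore at most $5\sum_XK_X(\chi)$ in modulus, where $X$ runs over the $O(\log m)$ initial segments of dyadic length. Multiplying over $i\in J$ and applying (9) proves (c). $\square$
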